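\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage[boxed]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Cx}{\mathbb C}
\newcommand{\ii}{\mathbf i}
\newcommand{\Av}{\mathsf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argstat}{stat-prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A sharp trade-off between smoothness and nonconvexity in Davis--Yin and primal-dual splitting with vanishing stepsizes}
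\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With vanishing stepsizes, the Davis--Yin and Primal-Dual Hybrid Gradient methods apply to sums of nonsmooth nonconvex functions, but the guarantee that all accumulation points are stationary rests on a Sard-type condition. We determine which stepsizes give this guarantee without that condition. Suppose that the two proximable terms are locally Lipschitz, Clarke regular, and satisfy the subgradient inequality up to an error of order $\|x-y\|^{1+\nu}$. Suppose also that the first of them has a locally $\mu$-H\"older gradient (no smoothness if $\mu=0$), and that the third term has a locally Lipschitz gradient. We consider the standard forms of both methods, with nonincreasing, nonsummable, regularly varying stepsizes $\alpha_k\to0$. All bounded runs on all such problems accumulate only at stationary points if and only if $\sum_k\alpha_k^p<\infty$, where $p=(1+2\nu+\mu\nu)/(1-\mu\nu)$ for $\mu\le\nu$. For $\mu>\nu$, the exponent is $(1+\mu)/(1-\mu)$ if the proximal subproblems are solved globally, and $(1+\nu)/(1-\nu)$ if they are solved only to stationarity. Thus, for two nonsmooth weakly convex terms, the stepsizes $k^{-a}$ with $0<a\le1$ work exactly when $a>1/3$. Under Clarke regularity alone, none of them works.
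\end{abstract}

\section{Introduction}

We study two nonconvex models that are commonly solved by proximal splitting. The first is
\begin{equation}\label{eq:P1}
\min_{x\in\R^d}\; f(x)+g(x)+h(x),
\end{equation}
where $f$ and $g$ are accessed through their proximal operators and $h$ through its gradient. The usual algorithm for \eqref{eq:P1} is Davis--Yin splitting (DYS) \cite{DY}, which becomes Douglas--Rachford splitting when $h=0$. With a small constant stepsize, its accumulation points are stationary provided that $\nabla f$ and $\nabla h$ are Lipschitz continuous, while $g$ may be almost arbitrary \cite{LP,TP,BZ}. In these results, smoothness of $f$ pays for nonconvexity of $g$.

The second model contains a linear map $L:\R^d\to\R^{d'}$:
\begin{equation}\label{eq:P2}
\min_{x\in\R^d}\; f(Lx)+g(x)+h(x).
\end{equation}
It is solved by the Primal-Dual Hybrid Gradient (PDHG) method \cite{CP,Con,Vu}. We write $F$ for the objective of either problem.

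Atenas and Solodov \cite{AS} recently showed that both methods can be analyzed without smoothness or weak convexity when the stepsizes $\alpha_k$ vanish. They assume only that the terms are locally Lipschitz and Clarke regular, and they allow each proximal subproblem to be solved merely to stationarity. They prove that a bounded run has a stationary accumulation point. To conclude that \emph{every} accumulation point is stationary, they add the Sard-type condition that the stationary values of $F$ form a nowhere dense set. This condition holds for semialgebraic problems, but it can fail even for $C^1$ functions \cite{Wh}, and the results in \cite{LP,TP,BZ} do not need it. It thus remains to decide whether the trade-off between smoothness and nonconvexity has disappeared or has moved into this condition.

We show that the trade-off persists, and we compute it. We measure nonconvexity of $f$ and $g$ by an exponent $\nu\in[0,1]$, where $\nu=1$ is local weak convexity and $\nu=0$ is Clarke regularity. We measure smoothness of $f$ by the H\"older exponent $\mu\in[0,1]$ of its gradient, where $\mu=0$ allows $f$ to be nonsmooth. The gradient of $h$ is locally Lipschitz throughout. Set
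\begin{equation}\label{eq:exponents}
p(\mu,\nu)=\frac{1+2\nu+\mu\nu}{1-\mu\nu},\qquad
p_{\rm stat}=p(\min\{\mu,\nu\},\nu),\qquad
p_{\rm prox}=p(\mu,\max\{\mu,\nu\}).
\end{equation}
Let $p=p_{\rm stat}$ if the subproblems are solved to stationarity, and $p=p_{\rm prox}$ if they are solved globally. We treat DYS without momentum, and PDHG with unit extrapolation and dual stepsizes $\kappa/\alpha_k$, where $\kappa\|L\|^2<1$. The stepsizes are nonincreasing, vanishing and nonsummable, with $\sup_k\alpha_k/\alpha_{k+1}<\infty$. Our main results, Theorems~\ref{t:DYS} and~\ref{t:PDHG}, say the following.
\begin{enumerate}
\item If $\sum_k\alpha_k^p<\infty$, then along every bounded run the objective values converge and all accumulation points are stationary. For $p=\infty$, the series condition is understood to be always satisfied.
\item If $\sum_k\alpha_k^p=\infty$ and the stepsizes are regularly varying, then both conclusions fail for a bounded run on a coercive problem in $\R^{13}$, with $f$ convex and $h=0$.
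\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|c|}
\hline
$(\mu,\nu)$ & Setting & Stationary steps & Global steps\\ \hline
$(0,0)$ & $f,g$ Clarke regular & none & none\\ \hline
$(0,1)$ & $f,g$ weakly convex & $a>\frac13$ & $a>\frac13$\\ \hline
$(0,\nu)$ & no smoothness & $a>\frac1{1+2\nu}$ & $a>\frac1{1+2\nu}$\\ \hline
$(\mu,0)$ & $\nabla f$ H\"older, $g$ Clarke regular & none & $a>\frac{1-\mu}{1+\mu}$\\ \hline
$(1,\nu)$ & $\nabla f$ Lipschitz & $a>\frac{1-\nu}{1+\nu}$ & all\\ \hline
\end{tabular}
\caption{The exponents $a\in(0,1]$ for which $\alpha_k=k^{-a}$ makes all accumulation points of all bounded runs stationary.}
\label{tab}
\end{table}

Table~\ref{tab} lists some cases. Its first row shows that the Sard-type condition cannot be removed from the theory in \cite{AS}. The second row covers two nonsmooth weakly convex terms under $\sum_k\alpha_k^3<\infty$, whereas the corresponding guarantees for subgradient methods assume $\sum_k\alpha_k^2<\infty$ \cite{DD,LM}. The exponent $1/3$ also occurs in the variable smoothing method of \cite{BW}. The last two rows show that stationary proximal points have a price: smoothness of $f$ compensates for arbitrary nonconvexity of $g$ when the subproblems are solved globally, but not when they are solved to stationarity.

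The closest negative results concern other methods. R\'ios-Zertuche \cite{RZ} constructed path-differentiable functions on which the subgradient method has nonstationary accumulation points. Tao \cite{Tao} constructed nonconvergent runs of variable-smoothing splitting methods with stationary cluster points. As in these works, we prescribe a trajectory and then fit a function to it. We also use Whitney's idea \cite{Wh} that a function can vary along a fractal curve of stationary points, with a curve in the style of Assouad \cite{As}. The new ingredient is a slow primal-dual rotation, which drives the iterates along the curve even when every proximal step is an exact global minimization.

For the positive results we use a Lyapunov function with fading memory. It builds on the proximal point interpretation of primal-dual methods \cite{HY,OV}. It combines subgradient inequalities with geometric weights, as in \cite{LRP}, and treats H\"older terms as inexact quadratics, as in \cite{DGN}.

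Section~\ref{s:prelim} fixes the notation and the assumptions. Section~\ref{s:abstract} proves convergence of two abstract schemes, and Section~\ref{s:construction} constructs the counterexamples. Sections~\ref{s:DYS} and~\ref{s:PDHG} apply both parts to DYS and PDHG, respectively.

\section{Notation and Preliminaries}\label{s:prelim}

\subsection{Variational analysis tools}

We write $s\lesssim t$, or $s=O(t)$, if $|s|\le Ct$ for all large values of the indices involved, with $C$ independent of these indices. We identify $\Cx$ with $\R^2$ and denote the imaginary unit by $\ii$.

For a locally Lipschitz function $\phi$, the Clarke subdifferential is denoted by $\partial\phi$, and $x$ is \emph{stationary} if $0\in\partial\phi(x)$. The function is \emph{Clarke regular} if $\phi(y)\ge\phi(x)+\ip{s}{y-x}+o(\|y-x\|)$ as $y\to x$, for all $x$ and $s\in\partial\phi(x)$. If $f$ and $g$ are Clarke regular and $h$ is $C^1$, then $F$ is Clarke regular and $\partial F(x)=L^*\partial f(Lx)+\partial g(x)+\nabla h(x)$; see \cite{Cl}. In problem \eqref{eq:P1} we take $L=I$.

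The set of global minimizers of $\phi+\frac12\|\cdot-z\|^2$ is $\prox_\phi(z)$. It is contained in the set of stationary proximal points introduced in \cite{AS},
\[
\argstat_\phi(z)=\{x: z-x\in\partial\phi(x)\}.
\]

\begin{definition}
Let $\phi$ be locally Lipschitz and Clarke regular, and let $\mu,\nu\in[0,1]$. We call $\phi$ \emph{paraconvex of order $\nu$} if on each bounded set there is a constant $C$ such that
\begin{equation}\label{eq:para}
\phi(y)\ge\phi(x)+\ip{s}{y-x}-C\|y-x\|^{1+\nu}\qquad\text{for all } s\in\partial\phi(x).
\end{equation}
We call $\phi$ \emph{smooth of order $\mu$} if either $\mu=0$, or $\nabla\phi$ exists and is $\mu$-H\"older continuous on bounded sets.
\end{definition}

For $\nu>0$, paraconvexity is classical \cite{Ro,DM}. For $\nu=0$, inequality \eqref{eq:para} holds automatically. Both properties become stronger as the order increases.

We shall use the following fact about semiconvex functions \cite[Chapters~2 and~3]{CS}. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Consider a family of functions, each of which is convex or has a gradient with the same modulus of continuity $\omega$. If their supremum is finite, then it is locally Lipschitz and Clarke regular, and it satisfies \eqref{eq:para} with the error $C\|y-x\|\,\omega(\|y-x\|)$.

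\begin{lemma}\label{l:coco}
Let $0<\mu\le\nu$, and let $\phi$ be paraconvex of order $\nu$ and smooth of order $\mu$. On each bounded set there are $c,C>0$ such that
\[
\phi(y)\ge\phi(x)+\ip{\nabla\phi(x)}{y-x}+c\|\nabla\phi(y)-\nabla\phi(x)\|^{1+1/\mu}-C\|y-x\|^{1+\nu}.
\]
\end{lemma}

\begin{proof}
Let $u=\nabla\phi(y)-\nabla\phi(x)$ and $\|e\|\le1$. Bound $\phi(y-e)$ from above by smoothness at $y$, and from below by \eqref{eq:para} at $x$. Since $\|e\|^{1+\nu}\le\|e\|^{1+\mu}$, this gives
\[
\phi(y)-\phi(x)-\ip{\nabla\phi(x)}{y-x}\ge\ip{u}{e}-C\|e\|^{1+\mu}-C\|y-x\|^{1+\nu}.
\]
Take $e$ in the direction of $u$, with length a small multiple of $\|u\|^{1/\mu}$.
\end{proof}

\subsection{Standing assumptions}

\begin{assumption}\label{as:f}
The functions $f$ and $g$ are paraconvex of order $\nu$, the function $f$ is smooth of order $\mu$, and $h$ has a locally Lipschitz gradient.
\end{assumption}

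\begin{assumption}\label{as:step}
The stepsizes $\alpha_k>0$ are nonincreasing, $\alpha_k\to0$, $\sum_k\alpha_k=\infty$, and $\sup_k\alpha_k/\alpha_{k+1}<\infty$.
\end{assumption}

We call the stepsizes \emph{regularly varying} if $k(\alpha_k/\alpha_{k+1}-1)$ has a finite limit $a$. In that case $\alpha_k=k^{-a+o(1)}$. Powers of $k$ with logarithmic factors are examples. We set
\[
\delta_k=\alpha_{k-2}-\alpha_k,\qquad\text{and}\qquad
\beta=\frac{\nu-\mu}{1-\mu\nu}\in[0,1]\quad\text{if }\mu\le\nu,\ \mu<1.
\]
Under Assumption~\ref{as:step}, the sequence $\{\delta_k\}$ is summable and $\delta_k\lesssim\alpha_k$.

\section{Abstract primal-dual schemes}\label{s:abstract}

\subsection{Stationary proximal steps}

Consider bounded sequences $\{a^k\}$, $\{q^k\}$, $\{\tilde q^k\}$ and subgradients $b^k\in\partial f(a^k)$, $v^k\in\partial g(q^k)$. Let $A$ and $B$ be linear maps into a common Euclidean space, with $A^*A=I$, and put
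\[
Z^k=Aq^k+\alpha_kBb^k,\qquad D^k=Z^{k-1}-Z^k.
\]
Our first scheme consists of the relations
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
&\alpha_k\big(L^*b^k+v^k+\nabla h(\tilde q^k)\big)=A^*D^k+O(\delta_k),\\
&a^k-Lq^k=B^*D^k+O(\delta_k),\\
&\|\tilde q^k-q^k\|\lesssim\|D^k\|+\delta_k,\qquad\|q^k-q^{k-1}\|\lesssim\alpha_k.
\end{aligned}\right.
\end{equation}
The subgradients are bounded, so $\|D^k\|\lesssim\alpha_k$.

\begin{theorem}\label{t:stat}
Let Assumptions~\ref{as:f} and~\ref{as:step} hold with $\mu\le\nu$ and $\nu>0$, and let $\sum_k\alpha_k^{p(\mu,\nu)}<\infty$. For any bounded sequences satisfying \eqref{eq:scheme}, the values $F(q^k)$ converge and every accumulation point of $\{q^k\}$ is stationary for $F$.
\end{theorem}

\begin{proof}
We start from a large index $k_0$ and write $w^k=a^k-Lq^k$.

\emph{Step 1: averages over the past.} If $\nu<1$, define the memory lengths
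\[
T_{k_0}=2\alpha_{k_0}^{1-\beta},\qquad T_{k+1}=\max\{2\alpha_{k+1}^{1-\beta},\,T_k-\alpha_k/2\}.
\]
If $\nu=1$, let $T_k$ be a small constant, chosen in Step~4. In both cases $\{T_k\}$ is nonincreasing, $\varepsilon_k:=\alpha_k/T_k\le1/2$, and $T_{k+1}\ge(1-\varepsilon_k/2)T_k$.

Let $\Av_k$ denote the weighted average over the indices $j<k$ defined by
\[
\Av_{k_0}X_j=X_{k_0-1},\qquad\Av_{k+1}X_j=(1-\varepsilon_k)\Av_kX_j+\varepsilon_kX_k.
\]
Set
\[
\bar b^k=\Av_kb^j,\quad\bar w^k=\Av_kw^j,\quad M^k=\Av_k(Z^k-Z^j),\quad Q_k=\Av_k\|Z^k-Z^j\|^2.
\]
The quantity $\ell_k=\Av_k(\|Z^k-Z^j\|+\|q^k-q^j\|)$ satisfies $\ell_{k+1}\le(1-\varepsilon_k)\ell_k+C\alpha_k$. If $\ell_k\le C'T_k$ with $C'\ge2C$, then $\ell_{k+1}\le C'(T_k-\alpha_k/2)\le C'T_{k+1}$. Hence
\begin{equation}\label{eq:lag}
\|M^k\|+\Av_k\|q^k-q^j\|\lesssim T_k.
\end{equation}

Whenever $0\le e_{k+1}\le(1-\varepsilon_k)e_k+s_k$ with $s_k\ge0$ summable, the series $\sum_k\varepsilon_k(e_k+e_{k+1})$ converges. Taking $e_k=\Av_k(\alpha_j-\alpha_k)$ gives
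\begin{equation}\label{eq:sum1}
\sum_k\varepsilon_k\Av_k(\alpha_j-\alpha_k)<\infty.
\end{equation}
Next, let $\vartheta^{k+1}=\bar w^{k+1}+\varepsilon_kB^*M^k$. The second line of \eqref{eq:scheme} and the identity $M^k=(1-\varepsilon_{k-1})M^{k-1}-D^k$ yield
\[
\vartheta^{k+1}=(1-\varepsilon_k)\vartheta^k+(\varepsilon_k-\varepsilon_{k-1})B^*M^{k-1}+O(\delta_k).
\]
The middle term is summable by \eqref{eq:lag}, because $|\varepsilon_k-\varepsilon_{k-1}|T_{k-1}\le(T_{k-1}-T_k)+\delta_k$. Thus $\sum_k\varepsilon_k\|\vartheta^{k+1}\|<\infty$. Since $(1-\varepsilon_k)\bar w^k=\bar w^{k+1}-\varepsilon_kw^k$, we also have
\begin{equation}\label{eq:wbar}
\|\bar w^k\|+\|\bar w^{k+1}\|\lesssim\varepsilon_k\big(\sqrt{Q_k}+\|D^k\|\big)+\|\vartheta^{k+1}\|+\delta_k.
\end{equation}

\emph{Step 2: comparison with one past iterate.} Let
\[
\Phi_k=f(a^k)+g(q^k)+h(q^k)+K\big(\|D^k\|^{1+\nu}+\delta_k\big).
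\]
For $j<k$, apply Lemma~\ref{l:coco} to $f$ at $a^k$, and \eqref{eq:para} to $g+h$ at $q^k$. Use the third line of \eqref{eq:scheme} to replace $\nabla h(q^k)$ by $\nabla h(\tilde q^k)$, and note that
\[
\|a^k-a^j\|\lesssim\|q^k-q^j\|+\|D^k\|+\|D^j\|+\delta_k+\delta_j.
\]
For $K$ large, the errors containing $D^j$ and $\delta_j$ are absorbed by $\Phi_j$. We obtain
\begin{equation}\label{eq:pair}
\Phi_k-\Phi_j\le I_{kj}-c\|b^k-b^j\|^{1+1/\mu}+C\big(\|q^k-q^j\|^{1+\nu}+\|D^k\|^{1+\nu}+\delta_k\big),
\end{equation}
where
\[
I_{kj}=\ip{L^*b^k+v^k+\nabla h(\tilde q^k)}{q^k-q^j}+\ip{b^k}{w^k-w^j}.
\]
If $\mu=0$, we use \eqref{eq:para} for $f$, and the term with $c$ is omitted here and below.

We have $A(q^k-q^j)=Z^k-Z^j-\alpha_kB(b^k-b^j)+(\alpha_j-\alpha_k)Bb^j$. Together with \eqref{eq:scheme}, this gives
\begin{align}
\|q^k-q^j\|&\lesssim\|Z^k-Z^j\|+\alpha_k\|b^k-b^j\|+(\alpha_j-\alpha_k),\label{eq:qdiff}\\
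I_{kj}&=\frac{\ip{D^k}{Z^k-Z^j}}{\alpha_k}+\ip{w^k}{b^j}-\ip{b^k}{w^j}+R_{kj},\label{eq:I}
\end{align}
with $R_{kj}\lesssim\delta_k+(\alpha_j-\alpha_k)+\delta_k\|q^k-q^j\|/\alpha_k$. By \eqref{eq:lag} and \eqref{eq:sum1}, the series $\sum_k\varepsilon_k\Av_k|R_{kj}|$ converges.

\emph{Step 3: the Lyapunov function.} Define
\[
\mathcal L_k=\Av_k\Phi_j-\ip{\bar b^k}{\bar w^k}+\frac1{2T_k}\Av_k\|Z^{k-1}-Z^j\|^2.
\]
Direct expansion gives
\begin{align*}
2\Av_k\ip{D^k}{Z^k-Z^j}&=\Av_k\|Z^{k-1}-Z^j\|^2-Q_k-\|D^k\|^2,\\
\varepsilon_k\big(\ip{w^k}{\bar b^k}-\ip{b^k}{\bar w^k}\big)&=\ip{\bar b^{k+1}}{\bar w^{k+1}}-\ip{\bar b^k}{\bar w^k}-\varepsilon_k\ip{b^k-\bar b^k}{\bar w^k+\bar w^{k+1}},\\
\frac{\Av_{k+1}\|Z^k-Z^j\|^2}{T_{k+1}}&=\frac{(1-\varepsilon_k)Q_k}{T_{k+1}}\le\frac{(1-\varepsilon_k/2)Q_k}{T_k}.
\end{align*}
Apply $\varepsilon_k\Av_k$ to \eqref{eq:pair}, and use these relations together with \eqref{eq:sum1}, \eqref{eq:wbar}, \eqref{eq:qdiff} and \eqref{eq:I}. For a summable sequence $s_k\ge0$, we obtain
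\begin{align*}
\mathcal L_{k+1}-\mathcal L_k\le{}&-\frac{\varepsilon_k}{4T_k}\big(Q_k+\|D^k\|^2\big)+C\varepsilon_k^2\|b^k-\bar b^k\|\big(\sqrt{Q_k}+\|D^k\|\big)\\
&+C\varepsilon_k\Av_k\Big[\|Z^k-Z^j\|^{1+\nu}+\|D^k\|^{1+\nu}+\big(\alpha_k\|b^k-b^j\|\big)^{1+\nu}\Big]\\
&-c\,\varepsilon_k\Av_k\|b^k-b^j\|^{1+1/\mu}+s_k.
\end{align*}
The constant in the second line does not depend on the choice of $T_k$.

\emph{Step 4: balancing the errors.} For $\nu<1$, Young's inequality gives
\[
Ct^{1+\nu}\le\frac{t^2}{16T_k}+C'T_k^{\frac{1+\nu}{1-\nu}}\qquad(t\ge0).
\]
For $\nu=1$, choose the constant $T_k$ so that this holds without the last term, which is then omitted below. Apply Young's inequality to the product term as well, using $\varepsilon_k^2T_k=\alpha_k^2/T_k$ and $\|b^k-\bar b^k\|^2\le\Av_k\|b^k-b^j\|^2$. The result is
\[
\mathcal L_{k+1}-\mathcal L_k\le-\frac{\varepsilon_kQ_k}{8T_k}
+\varepsilon_k\Av_k\Big[\frac{C\alpha_k^2}{T_k}\|b^k-b^j\|^2-c\|b^k-b^j\|^{1+\frac1\mu}\Big]
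+C\varepsilon_kT_k^{\frac{1+\nu}{1-\nu}}+s_k.
\]
If $\mu=1$, the bracket is nonpositive for large $k$. If $\mu<1$, it is at most $C(\alpha_k^2/T_k)^{(1+\mu)/(1-\mu)}$. This follows by maximizing over $\|b^k-b^j\|$ when $\mu>0$, and from boundedness of $\{b^k\}$ when $\mu=0$. Now $T_k\gtrsim\alpha_k^{1-\beta}$, and
\[
\beta+(1+\beta)\frac{1+\mu}{1-\mu}=p(\mu,\nu),\qquad
\beta+(1-\beta)\frac{1+\nu}{1-\nu}=p(\mu,\nu)\quad\text{if }\nu<1.
\]
So the first error term is at most $C\alpha_k^{p(\mu,\nu)}$, and so is the second whenever $T_k=2\alpha_k^{1-\beta}$. At the remaining indices, the second is $O(\alpha_k)$ and $\alpha_k\le2(T_{k-1}-T_k)$.

All errors are therefore summable. As $\{\mathcal L_k\}$ is bounded below, it converges, and
\begin{equation}\label{eq:dissip}
\sum_k\alpha_kQ_k/T_k^2<\infty.
\end{equation}

\emph{Step 5: conclusion.} Since $\sum_k\varepsilon_k=\infty$, the averages of a null sequence tend to zero. Local Lipschitz continuity and \eqref{eq:qdiff} then give
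\[
|\mathcal L_k-F(q^k)|\lesssim\sqrt{Q_k}+Q_k/T_k+o(1).
\]
Fix $\eta>0$, and let $k'$ be the first index $k'\ge k$ with $Q_{k'}\le\eta T_{k'}^2$. By \eqref{eq:dissip}, $\sum_{j=k}^{k'}\alpha_j\to0$, so $q^{k'}-q^k\to0$. As $\eta$ is arbitrary, $F(q^k)\to\lim_k\mathcal L_k$.

Finally, let $\bar x$ be an accumulation point. Interpolate the points $A^*Z^k=q^k+O(\alpha_k)$ linearly, with time steps $\alpha_k$, starting from indices along which $q^k\to\bar x$. By \eqref{eq:scheme} and the standard compactness argument for differential inclusions \cite{BHS}, a subsequence of these curves converges on $[0,1]$ to a Lipschitz curve $x(\cdot)$ with $x(0)=\bar x$ and $-\dot x\in\partial F(x)$ almost everywhere. Clarke regularity, applied forward and backward in time, gives $(F\circ x)'=-\|\dot x\|^2$ almost everywhere. But $F\circ x$ is constant, because $F(q^k)$ converges. Hence $\dot x=0$ and $0\in\partial F(\bar x)$.
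\end{proof}

\subsection{Global proximal steps}

If $f$ is differentiable and the subproblem for $g$ is solved globally, no regularity of $g$ is needed. For bounded sequences $\{a^k\}$ and $\{q^k\}$, put
\[
b^k=\nabla f(a^k),\qquad s_k=\|q^k-q^{k-1}\|,\qquad t_k=\alpha_k\|b^k-b^{k-1}\|.
\]
Our second scheme is
\begin{equation}\label{eq:scheme2}
\left\{\begin{aligned}
&q^k\in\prox_{\alpha_kg}\big(q^{k-1}-\alpha_kL^*b^k-\alpha_k\nabla h(q^{k-1})+O(t_k+\delta_k)\big),\\
&\|a^k-Lq^{k-1}\|\lesssim s_{k-1}+t_k+\delta_k.
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{t:glob}
Let Assumption~\ref{as:step} hold, let $f$ be smooth of order $\mu>0$, and let $g$ and $\nabla h$ be locally Lipschitz. Suppose that $\sum_k\alpha_k^{p(\mu,\mu)}<\infty$, where $p(\mu,\mu)=\frac{1+\mu}{1-\mu}$. For any bounded sequences satisfying \eqref{eq:scheme2}, the values $F(q^k)$ converge and every accumulation point of $\{q^k\}$ is stationary for $F$.
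\end{theorem}

\begin{proof}
Let $\Psi=f\circ L+h$, and write the argument of the proximal operator as $q^{k-1}-\alpha_k\nabla\Psi(q^{k-1})+e^k$. Put
\[
m_k=s_{k-1}+s_{k-2}+t_k+t_{k-1}+\delta_k+\delta_{k-1},\qquad\tau_k=\alpha_k^{1/(1-\mu)}+\delta_k+\delta_{k-1},
\]
where the first term of $\tau_k$ is omitted if $\mu=1$. Then $\sum_k\tau_k^2/\alpha_k<\infty$.

Both $\|a^k-a^{k-1}\|$ and $\|a^k-Lq^{k-1}\|$ are $O(m_k)$, so $t_k+\|e^k\|\lesssim\alpha_km_k^\mu+\delta_k$. By Young's inequality, for each $\eta>0$ and all large $k$,
\begin{equation}\label{eq:g1}
t_k+\|e^k\|\le\eta m_k+C_\eta\tau_k.
\end{equation}
Comparing $q^k$ with $q^{k-1}$ in the proximal subproblem gives, for large $k$,
\begin{equation}\label{eq:g2}
F(q^k)-F(q^{k-1})\le-\frac{s_k^2}{2\alpha_k}+\frac{\|e^k\|s_k}{\alpha_k}+Cs_k^{1+\mu}\le-\frac{s_k^2}{4\alpha_k}+\frac{2\|e^k\|^2+C'\tau_k^2}{\alpha_k}.
\end{equation}

Let $X_n=\sum_{k\le n}s_k^2/\alpha_k$ and $X'_n=\sum_{k\le n}(t_k+\|e^k\|)^2/\alpha_k$. Then \eqref{eq:g2} gives $X_n\le8X'_n+C$. Since consecutive stepsizes are comparable, \eqref{eq:g1} gives $X'_n\le C\eta^2(X_n+X'_n)+C'_\eta$. For small $\eta$, both sequences are therefore bounded. By \eqref{eq:g2}, the values $F(q^k)$ converge.

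Moreover, $s_k\lesssim\alpha_k$ and $\dist(0,\partial F(q^k))\lesssim u_k+s_k^\mu$, where $u_k=(s_k+\|e^k\|)/\alpha_k$ satisfies $\sum_k\alpha_ku_k^2<\infty$. For each $\eta>0$, the first index $k'\ge k$ with $u_{k'}\le\eta$ thus satisfies $q^{k'}-q^k\to0$. As $\partial F$ has a closed graph, every accumulation point is stationary.
\end{proof}

\section{Proximal sequences with nonstationary accumulation points}\label{s:construction}

Throughout this section, $0\le\mu\le\nu\le1$, $\mu<1$, $p=p(\mu,\nu)$ and $\kappa>0$. The stepsizes satisfy Assumption~\ref{as:step}, are regularly varying, and obey $\sum_k\alpha_k^p=\infty$.

The sequence we construct has three main parts. Two complex coordinates rotate with almost equal frequencies. Their small mismatch drives a second group of coordinates around a fractal loop. The position on the loop tilts a double-well potential in one more coordinate, which therefore keeps falling from one well into the other, through nonstationary points.

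\subsection{The sequences}

Let $\theta_*=1$ if $\beta>0$. If $\beta=0$, let $\theta_*\in(0,1)$ be a small constant, fixed in Theorem~\ref{t:real}. In this section, implied constants do not depend on $\theta_*$ unless stated otherwise, although the index from which an estimate holds may. Define
\begin{gather*}
U_k=\sum_{j\le k}\alpha_j^p,\qquad\gamma_k=\frac{\alpha_k^p}{U_k},\qquad S_k=\sum_{j\le k}\gamma_j,\qquad\sigma_k=\sqrt{\frac{\alpha_k}{\gamma_k}},\\
\theta_k=\theta_*\alpha_k^{\beta/2},\qquad T_k=\frac{\alpha_k}{\theta_k^2},\qquad H_k=\frac{\gamma_k}{\theta_k^2},\qquad r_k=\sigma_kH_k=\frac{T_k}{\sigma_k}.
\end{gather*}
Here $\theta_k$ and $r_k$ will be the frequency and the radius of the rotation, and $S_k$ the position on the loop. Note that $r_k^2/\alpha_k=\gamma_k/\theta_k^4$ and $\sigma_k\gamma_k=\theta_k^2r_k$.

\begin{lemma}\label{l:par}
The following hold.
\begin{enumerate}
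\item[(i)] $S_k\to\infty$, $\gamma_k\le1/k$, and $\sigma_k$ is nondecreasing with $\sigma_k^{-2}\lesssim e^{-S_k}$. The sequences $\theta_k$, $T_k$, $H_k$, $r_k$ and $r_k/\alpha_k$ are nonincreasing, and $r_k/\alpha_k\to0$.
\item[(ii)] For large $k$, $T_k\le1$ and $\sigma_k^{-1}\le r_k^\nu$. If $\mu>0$, then $(r_k/\alpha_k)^{1/\mu}=o(\theta_k^2r_k)$.
\item[(iii)] Consecutive terms of each of $\alpha_k$, $\gamma_k$, $\sigma_k$, $\theta_k$, $r_k$ have ratio $1+O(1/k)$, and $1/k=o(\theta_k^5)$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $U_k\to\infty$, the Abel--Dini theorem gives $S_k\to\infty$. Also, $U_k\ge k\alpha_k^p$ and $\gamma_k\le\log(U_k/U_{k-1})$. The rest of (i) and (ii) follows from
\[
\frac1{\sigma_k}=\frac{\alpha_k^{\frac{\nu(1+\mu)}{1-\mu\nu}}}{\sqrt{U_k}},\qquad
r_k=\frac{\alpha_k^{\frac{1+\mu}{1-\mu\nu}}}{\theta_*^2\sqrt{U_k}},\qquad
\frac{r_k}{\alpha_k}=\frac{\alpha_k^{\frac{\mu(1+\nu)}{1-\mu\nu}}}{\theta_*^2\sqrt{U_k}},\qquad
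\theta_k^2r_k=\frac{\alpha_k^{\frac{1+\nu}{1-\mu\nu}}}{\sqrt{U_k}}.
\]
The claim on ratios holds for $\alpha_k$ and $U_k$, hence for the other sequences. Finally, $\alpha_k=k^{-a+o(1)}$ with $ap\le1$, and $3\beta\le p$. Thus $\theta_k^5\ge k^{-5/6+o(1)}$.
\end{proof}

To define the loop, let $k_l$ be the first index with $\sigma_{k_l}\ge10^l$. Set $N_0=1$ and $N_l=100^l\lceil1/T_{k_l}\rceil$ for $l\ge1$. Then
\begin{equation}\label{eq:N}
N_{l+1}\ge100N_l,\qquad\sigma_{k_l}/10^l\to1,\qquad\tfrac12\le N_lH_{k_l}\le2\quad\text{for large }l.
\end{equation}
With $\mathbf e_0,\mathbf e_1,\mathbf e_2$ the standard basis of $\Cx^3$, define for $S\ge1$
\[
\Gamma_k(S)=\Big(\sum_{l\ge0}c_{l,k}\frac{10^l}{N_l}e^{2\pi\ii N_lS}\,\mathbf e_{l\bmod3},\ \frac1S\Big)\in\Cx^3\times\R,
\]
where $c_{l,k}=\min\{1,\max\{0,10^{-l}\sigma_k-1\}\}$. For large $k$, let $l(k)$ be the largest $l$ with $c_{l,k}=1$. Then $\sigma_k/20<10^{l(k)}\le\sigma_k/2$, and $c_{l,k}=0$ for $l\ge l(k)+2$.

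\begin{lemma}\label{l:loop}
For large $k$, the following hold.
\begin{enumerate}
\item[(i)] Uniformly in $S\ge1$,
\[
\|\Gamma_k'\|\lesssim\sigma_k,\quad\|\Gamma_k''\|\lesssim\frac{\sigma_k}{H_k},\quad\|\Gamma_k'-\Gamma_{k-1}'\|\lesssim\frac{\sigma_k}k,\quad\|\Gamma_k-\Gamma_{k-1}\|\lesssim\theta_k^4r_k.
\]
\item[(ii)] Let $j>k$, $D=\dist(S_j-S_k,\mathbb Z)$ and $l_D=\sup\{l:N_lD\le1/2\}$. Then
\[
\|\Gamma_j(S_j)-\Gamma_k(S_k)\|\ge10^{\min\{l_D,\,l(k)\}}D.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $c_{l,k}>0$, then $10^l<\sigma_k$ and $k_l\le k$. The first three bounds follow from this, \eqref{eq:N} and Lemma~\ref{l:par}(iii).

For the last bound, at most one level $l$ has $c_{l,k}\ne c_{l,k-1}$, and for it $\sigma_k\le3\sigma_{k_l}$. Suppose that $p>1$. Both factors in $\sigma_k^2=\alpha_k^{1-p}U_k$ are nondecreasing, so each changes by a factor at most $9$ between $k_l$ and $k$. Hence $10^l/N_l\lesssim r_{k_l}\lesssim r_k$, and the change in $\Gamma_k$ is $O(r_k/k)$. If $p=1$, then $\theta_k$ is constant and $\sigma_k/\sigma_{k-1}=1+O(\gamma_k)$. The change is then $O(\gamma_k)$, and $\gamma_k=\theta_k^2r_k/\sigma_k=o(\theta_k^4r_k)$.

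(ii) Let $l=\min\{l_D,l(j),l(k)+2\}$, and consider the coordinate $l\bmod3$ of the difference. We have $c_{l,j}=1$, and the phases at level $l$ differ by $2\pi N_lD\le\pi$. For $|t|\le\pi$, the distance from $e^{\ii t}$ to $[0,\infty)$ is at least $|t|/\pi$. So level $l$ contributes an amount $\mathcal A\ge2\cdot10^lD$.

The levels $l-3,l-6,\dots$ have coefficient one at both indices, and contribute at most $2\pi10^lD/999\le\mathcal A/4$. The levels $l+3,l+6,\dots$ contribute nothing if $l=l(j)$, and at most $0.21\cdot10^l/N_{l+1}$ in any case. The latter is at most $\mathcal A/4$ if $l=l_D$, because then $N_{l+1}D>1/2$. It is also at most $\mathcal A/4$ if $l=l(k)+2$, because then $\mathcal A=10^l/N_l$. Thus the difference has norm at least $\mathcal A/2\ge10^lD$.
\end{proof}

Set $w^k=\Gamma_k(S_k)$. By Lemma~\ref{l:loop}(i),
\begin{equation}\label{eq:speed}
\|w^k-w^{k-1}\|\lesssim\sigma_k\gamma_k=\alpha_k/\sigma_k.
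\end{equation}
The double-well potential is
\[
P(\zeta,S)=\tfrac14\zeta^4-\tfrac12\zeta^2+\zeta\cos2\pi S.
\]
Starting from $\zeta_0=0$, use the intermediate value theorem to choose $\zeta_k\in[-2,2]$ with
\begin{equation}\label{eq:zeta}
\zeta_k=\zeta_{k-1}-\alpha_k\,\partial_\zeta P(\zeta_k,S_k).
\end{equation}
The phases of the rotation start from $\psi_0=\varphi_0=0$ and are given by
\[
\psi_k=\psi_{k-1}+\theta_k,\qquad\varphi_k=\varphi_{k-1}+\theta_k-\lambda_k\theta_k^3,\qquad
\lambda_k=\partial_SP(\zeta_k,S_k)+\frac{\|\Gamma_k'(S_k)\|^2}{\sigma_k^2}=O(1).
\]

The splitting method enters only through two complex sequences $\{Y_k\}$ and $\{V_k\}$, which must satisfy
\begin{equation}\label{eq:YV}
\begin{gathered}
\re Y_k=O(\theta_k^2),\qquad\im Y_k=\theta_k+O(\theta_k^3),\qquad Y_k-Y_{k-1}=O(\theta_k^5),\\
V_k=-1+O(\theta_k^2).
\end{gathered}
\end{equation}
For $k\ge1$, define the points and values
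\[
q^k=\big(r_ke^{\ii\varphi_k},\ \kappa^{-1/2}r_kY_ke^{\ii\psi_k},\ w^k,\ \zeta_k\big)\in\R^{12},\qquad g_k=P(\zeta_k,S_k),
\]
and let $q^0=0$. We write $x_2$ for the second complex coordinate of a vector $x$. Define $v^k$ by
\begin{equation}\label{eq:v}
v_2^k=\kappa^{1/2}\frac{r_k}{\alpha_k}V_ke^{\ii\psi_k},\qquad v^k=\frac{q^{k-1}-q^k}{\alpha_k}\quad\text{in all other coordinates}.
\end{equation}
The sequences $\{q^k\}$, $\{v^k\}$ and $\{g_k\}$ are bounded.

Finally, we prepare the data for the function $f$. Let $f_0(a)=|a|^{1+\mu}/(1+\mu)$ on $\Cx$, which is convex and smooth of order $\mu$. Put
\[
b_k=\kappa^{1/2}\frac{r_k}{\alpha_k}e^{\ii\psi_k},\qquad
a_k=\begin{cases}|b_k|^{1/\mu-1}b_k,&\mu>0,\\0,&\mu=0,\end{cases}
\]
except that $a_k=b_k=0$ for $k\in\{0,1\}$ and for the finitely many $k$ with $\kappa^{1/2}r_k>\alpha_k$. Then $b_k\in\partial f_0(a_k)$ for all $k$. By Lemma~\ref{l:par},
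\begin{equation}\label{eq:xi}
a_k=\kappa^{-1/2}r_k\xi_ke^{\ii\psi_k},\qquad\text{where}\quad0\le\xi_k=o(\theta_k^2),\quad\xi_k-\xi_{k-1}=O(1/k).
\end{equation}

\subsection{Interpolation by a paraconvex function}

For $i\ne j$, let
\[
E_{ij}=g_j-g_i-\ip{v^i}{q^j-q^i},\qquad\rho=\rho_{ij}=\|q^j-q^i\|.
\]
The coordinate $1/S_k$ is strictly decreasing. Hence $\rho_{ij}>0$, and $\rho_{ij}\to0$ forces $\min\{i,j\}\to\infty$.

\begin{proposition}\label{p:key}
Let \eqref{eq:YV} hold, and let $\theta_*$ be small enough if $\beta=0$. Along any sequence of pairs $(i,j)$ with $\rho\to0$, there are indices $k\le i$ such that $k\to\infty$ and
\begin{equation}\label{eq:key}
|E_{ij}|\lesssim\rho\min\Big\{\frac\rho{T_k},\frac1{\sigma_k}\Big\}+\rho^2.
\end{equation}
The constant does not depend on the sequence of pairs. If $\beta=0$ and the first two complex coordinates of all $q^k$ and $v^k$ are replaced by zero, then \eqref{eq:key} still holds, with a constant depending on $\theta_*$.
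\end{proposition}

\begin{proof}
Write $\Delta$ for the value at $j$ minus the value at $i$. Let
\[
n=|j-i|,\qquad m=\min\{i,j\},\qquad D=\dist(\Delta S,\mathbb Z),\qquad\chi=\Delta\psi-\Delta\varphi.
\]
Let $J$ be the contribution of the first two complex coordinates to $\ip{v^i}{q^j-q^i}$. By Lemma~\ref{l:par}(iii), the first coordinate of $v^i$ is $(r_i/\alpha_i)W_ie^{\ii\varphi_i}$, where
\begin{equation}\label{eq:W}
\re W_i=O(\theta_i^2),\qquad\im W_i=-\theta_i+O(\theta_i^3).
\end{equation}

\emph{Case 1: $n\theta_i^2\le1$.} We drop the index $i$ from the parameters. Between $i$ and $j$, they change by factors $1+O(n\theta^5)$. Put
\[
\Lambda=|e^{\ii\Delta\varphi}-1|+n\theta^2\le3.
\]
If $n\theta\le1$, then $|e^{\ii\Delta\varphi}-1|\gtrsim n\theta$. Otherwise $n\theta^2>\theta$. In either case,
\begin{equation}\label{eq:Lam}
\theta\lesssim\Lambda,\qquad n\theta^3\lesssim\Lambda^2,\qquad|\chi|\lesssim n\theta^3\le\min\{\theta,\Lambda\}.
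\end{equation}
Furthermore, $D=|\Delta S|\le2H_m\le4/N_{l(m)}$, so $l_D\ge l(m)-1$. Lemma~\ref{l:loop}(ii) gives $\rho\gtrsim\sigma D\gtrsim n\theta^2r$. Together with the first coordinate, this shows that $\rho\gtrsim r\Lambda$.

We now expand $J$. With $c_1=\overline{W_i}$ and $c_2=\overline{V_i}\,Y_i$,
\[
\frac\alpha{r^2}J=\re\big[c_1(e^{\ii\Delta\varphi}-1)+c_2(e^{\ii\Delta\psi}-1)\big]+O(n\theta^5).
\]
By \eqref{eq:YV} and \eqref{eq:W}, the real parts of $c_1$ and $c_2$ are $O(\theta^2)$. Their imaginary parts are $\theta+O(\theta^3)$ and $-\theta+O(\theta^3)$. We use the identity
\[
\re[c(e^{\ii t}-1)]=-\tfrac12|e^{\ii t}-1|^2\re c-\sin t\,\im c,
\]
and the mean value estimate $\sin\Delta\psi-\sin\Delta\varphi=\chi+O(|\chi|\Lambda^2)$. In view of \eqref{eq:Lam}, they yield
\[
\frac\alpha{r^2}J=\theta(\sin\Delta\psi-\sin\Delta\varphi)+O(\theta^2\Lambda^2+\theta^3\Lambda+n\theta^5)=\theta\chi+O(\theta^2\Lambda^2).
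\]
For $k$ between $i$ and $j$, Lemma~\ref{l:loop}(i) and $|\zeta_k-\zeta_i|\lesssim n\alpha\le n\theta^2$ give $\lambda_k=\lambda_i+O(n\theta^2)$. The number $\chi$ is the signed sum of the terms $\lambda_k\theta_k^3$ over this range, and $r^2\theta^4/\alpha=\gamma$. Therefore
\begin{equation}\label{eq:c1}
J=\lambda_i\Delta S+O(r^2\Lambda^2/T).
\end{equation}

Next, Lemma~\ref{l:loop}(i) gives
\[
\Delta w=\Gamma_i'(S_i)\Delta S+O(n^2\theta^4r),\qquad w^i-w^{i-1}=\Gamma_i'(S_i)\gamma+O(\theta^4r).
\]
Hence the coordinates $w$ contribute to $E_{ij}$ the amount
\begin{equation}\label{eq:c2}
\frac{\ip{w^i-w^{i-1}}{\Delta w}}\alpha=\frac{\|\Gamma_i'(S_i)\|^2}{\sigma^2}\Delta S+O(r^2\Lambda^2/T).
\end{equation}
By \eqref{eq:zeta} and $|\Delta S|\lesssim\rho$, the remaining part of $E_{ij}$ is
\begin{equation}\label{eq:c3}
g_j-g_i-\partial_\zeta P(\zeta_i,S_i)\Delta\zeta=\partial_SP(\zeta_i,S_i)\Delta S+O(\rho^2).
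\end{equation}
Thus $E_{ij}$ is the sum of \eqref{eq:c2} and \eqref{eq:c3}, minus \eqref{eq:c1}. The terms linear in $\Delta S$ cancel by the definition of $\lambda_i$. Since $r\Lambda\lesssim\min\{\rho,r\}$ and $r/T=1/\sigma$, we obtain \eqref{eq:key} with $k=i$.

\emph{Case 2: $n\theta_i^2>1$.} Then also $n\theta_m^2>1$, and so $|\Delta S|\gtrsim H_m$. By \eqref{eq:speed}, \eqref{eq:zeta} and periodicity of $P$,
\[
|E_{ij}|\lesssim|J|+D+\rho/\sigma_m+\rho^2.
\]
From \eqref{eq:YV}, \eqref{eq:W} and the monotonicity in Lemma~\ref{l:par}(i),
\begin{equation}\label{eq:Jfar}
|J|\lesssim\frac{r_m^2}{\alpha_m}\Big(|\theta_j\sin\Delta\psi-\theta_i\sin\Delta\varphi|+\theta_m^2\Big).
\end{equation}

Suppose first that $|\Delta S|\le1/2$, so that $D=|\Delta S|\gtrsim H_m$. If $n\le m$, the parameters between $i$ and $j$ are comparable. The bracket in \eqref{eq:Jfar} is then at most $|\theta_j-\theta_i|+\theta_m|\chi|+\theta_m^2\lesssim n\theta_m^4$, whence $|J|\lesssim n\gamma_m\lesssim D$. If $n>m$, then $|J|\lesssim\gamma_m/\theta_m^3\lesssim m\gamma_m\lesssim D$.

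Suppose next that $|\Delta S|>1/2$. The coordinate $1/S_k$ gives $\rho\gtrsim S_m^{-2}$. By Lemma~\ref{l:par}, $|J|\lesssim r_m\le1/\sigma_m\lesssim\rho^2$.

In both situations we have shown that
\begin{equation}\label{eq:far}
|E_{ij}|\lesssim D+\rho/\sigma_m+\rho^2,\qquad\text{and}\qquad D\gtrsim H_m\ \text{ or }\ \rho\gtrsim r_m.
\end{equation}
If $l_D\ge l(m)$, take $k=m$. Lemma~\ref{l:loop}(ii) gives $\rho\gtrsim\sigma_kD$, and then $\rho\gtrsim r_k$ by \eqref{eq:far}. If $l:=l_D<l(m)$, take $k=k_{l+1}\le m$. Now $\rho\ge10^lD>10^l/(2N_{l+1})$, so $l\to\infty$, and \eqref{eq:N} gives $\rho\gtrsim\sigma_kD\gtrsim r_k$. With either choice,
\[
|E_{ij}|\lesssim\rho/\sigma_k+\rho^2\qquad\text{and}\qquad1/\sigma_k=r_k/T_k\lesssim\rho/T_k.
\]
This proves \eqref{eq:key}.

For the last assertion, $J=0$ and $|\Delta S|\gtrsim\gamma_m=\theta_*^2H_m$ for all pairs. So \eqref{eq:far} holds for all pairs, with constants depending on $\theta_*$, and the preceding paragraph applies.
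\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{t:real}
Let \eqref{eq:YV} hold, and let $\theta_*$ be small enough if $\beta=0$.
\begin{enumerate}
\item[(i)] One can append to the points $q^k$ a real coordinate that is eventually zero, with $v^k$ still given by \eqref{eq:v}, so that the following holds. There is a coercive function $g:\R^{13}\to\R$, paraconvex of order $\nu$, such that
\[
\prox_{\alpha_kg}(q^k+\alpha_kv^k)=\{q^k\}\qquad\text{for all }k\ge1.
\]
\item[(ii)] Let $\mu=\nu$, and set the first two complex coordinates and the appended coordinate to zero. There is a coercive function $g:\R^{13}\to\R$, paraconvex of order $\nu$, such that $q^k\in\argstat_{\alpha_kg}(q^{k-1})$ for all $k\ge1$.
\end{enumerate}
In both cases, the accumulation points of $\{q^k\}$ include a segment of length one in $\{x:x_2=0\}$, along which $g$ has derivative at most $-1/3$.
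\end{theorem}

\begin{proof}
\emph{Step 1: the interpolation inequalities.} By Lemma~\ref{l:par}(ii),
\[
\min\{\rho/T_k,1/\sigma_k\}\le(\rho/T_k)^\nu\sigma_k^{\nu-1}=\rho^\nu/(r_k^\nu\sigma_k)\le\rho^\nu.
\]
This minimum also tends to zero as $k\to\infty$. The numbers $E_{ij}$ are bounded. Hence Proposition~\ref{p:key} provides a modulus $\omega$, of the form $\omega(t)=Ct^\nu$ if $\nu>0$, such that
\begin{equation}\label{eq:int1}
E_{ij}\ge-\tfrac12\rho_{ij}\,\omega(\rho_{ij})\qquad\text{for all }i\ne j.
\end{equation}
This holds in both (i) and (ii).

In case (i), we also need
\begin{equation}\label{eq:int2}
E_{ij}\ge-\rho_{ij}^2/(4\alpha_i).
\end{equation}
Suppose that \eqref{eq:int2} fails along pairs with $i\to\infty$. Then $\rho\to0$, and \eqref{eq:key} gives $|E_{ij}|\le C(\theta_i^2+\alpha_i)\rho^2/\alpha_i$, with $C$ independent of $\theta_*$. This is a contradiction if $\beta>0$, and also if $\beta=0$ and $C\theta_*^2\le1/8$. Thus \eqref{eq:int2} holds for all $i\ge i_0$, for some $i_0$.

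Append to $q^k$ the coordinate $o_k=K\sum_{k<j\le i_0}\alpha_j$, where $K>0$, and add $Ko_k$ to $g_k$. The new coordinate of $v^k$ equals $K$ for $k\le i_0$, and zero afterwards. No $E_{ij}$ and no $\rho_{ij}$ decreases, and $\rho_{ij}\ge K\alpha_{i_0}$ for $i<i_0$. For large $K$, both \eqref{eq:int1} and \eqref{eq:int2} therefore hold for all pairs.

\emph{Step 2: the function $g$.} Let $\omega_i(t)=\min\{\omega(t),t/(2\alpha_i)\}$ in case (i), and $\omega_i=\omega$ in case (ii). Set $\Omega_i(t)=\int_0^t\omega_i$. By concavity, $\Omega_i(t)\ge t\omega_i(t)/2$, and the gradient of $\Omega_i(\|\cdot\|)$ has modulus of continuity $3\omega$. With $K'\ge\sup_k(\|q^k\|-g_k)$, define
\[
g(x)=\max\Big\{\|x\|-K',\ \sup_{i\ge1}\big[g_i+\ip{v^i}{x-q^i}-\Omega_i(\|x-q^i\|)\big]\Big\}.
\]
This function is finite and coercive. It is paraconvex of order $\nu$ by the fact recalled in Section~\ref{s:prelim}. Step~1 gives $E_{ij}\ge-\Omega_i(\rho_{ij})$, so $g(q^j)=g_j$ for all $j\ge1$. Consequently $v^j\in\partial g(q^j)$, which proves (ii). In case (i), we have in addition
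\[
g(x)\ge g(q^k)+\ip{v^k}{x-q^k}-\|x-q^k\|^2/(4\alpha_k)\qquad\text{for all }x.
\]
Hence $q^k$ is the unique global minimizer of the proximal subproblem.

\emph{Step 3: the segment.} Let $n$ be a large integer. For $S_k\in[n-\frac16,n]$ and $\zeta\ge-1$,
\[
\partial_\zeta P(\zeta,S_k)\ge\zeta^3-\zeta+\tfrac12>\tfrac1{10}.
\]
The sum of $\alpha_k=\sigma_k^2\gamma_k$ over these indices tends to infinity with $n$. By \eqref{eq:zeta}, $\zeta_k<-1$ at the last index with $S_k\le n$. By symmetry, $\zeta_k>1$ at the last index with $S_k\le n+\frac12$.

Between these two indices, consider the first $k$ with $\zeta_k>-\frac12$. There $\zeta_k=-\frac12+o(1)$ and $\partial_\zeta P(\zeta_k,S_k)<0$, so $\cos2\pi S_k\le-\frac38+o(1)$. From then until $S_k$ passes $n+\frac12$, we thus have $\cos2\pi S_k\le-\frac13$, and $\partial_\zeta P(\cdot,S_k)\le-\frac13$ on $[0,1]$.

It follows that $\zeta_k$ crosses $[0,1]$, in vanishing steps, over a range of indices on which $\sum\alpha_k\le3+o(1)$. During the crossing, $S_k$ and $w^k$ change by $o(1)$, by $\gamma_k=\alpha_k/\sigma_k^2$ and \eqref{eq:speed}. Pass to a subsequence of crossings along which $w^k\to\bar w$ and $S_k-n\to\bar S$. Then $(0,0,\bar w,\zeta,0)$ is an accumulation point for every $\zeta\in[0,1]$. By continuity, the value of $g$ there is $P(\zeta,\bar S)$, whose derivative in $\zeta$ is at most $-\frac13$.
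\end{proof}

\section{Nonconvex DYS method without a Sard condition}\label{s:DYS}

Algorithm~\ref{a:DYS} is the DYS method of \cite{AS} with equal proximal parameters and no momentum. We say that a run has \emph{global steps} if $\argstat$ can be replaced by $\prox$ throughout. A run is \emph{bounded} if $\{x^k\}$ and $\{y^k\}$ are bounded.

\begin{algorithm}[ht]
\caption{DYS for problem \eqref{eq:P1}.\label{a:DYS}}
\SetKwInOut{Input}{Input}
\Input{Points $x^1,z^1\in\R^d$.}
\For{$k=1,2,\dots$}{
Step 1. Find $y^k\in\argstat_{\alpha_kg}\big(2x^k-z^k-\alpha_k\nabla h(x^k)\big)$.

Step 2. Set $z^{k+1}=z^k+y^k-x^k$.

Step 3. Find $x^{k+1}\in\argstat_{\alpha_kf}(z^{k+1})$.
}
\end{algorithm}

\subsection{The DYS abstract scheme}

\begin{proposition}\label{p:DYS}
Let Assumptions~\ref{as:f} and~\ref{as:step} hold. Every bounded run of Algorithm~\ref{a:DYS} satisfies \eqref{eq:scheme} with $q^k=y^k$, $a^k=\tilde q^k=x^k$ and $A=B=L=I$. If $\mu>0$ and the run has global steps, it also satisfies \eqref{eq:scheme2}.
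\end{proposition}

\begin{proof}
For $k\ge2$, Step~3 gives $z^k=x^k+\alpha_{k-1}b^k$ with $b^k\in\partial f(x^k)$. Steps~1 and~2 give $v^k\in\partial g(y^k)$ such that
\[
z^k-z^{k+1}=x^k-y^k=\alpha_{k-1}b^k+\alpha_k\big(v^k+\nabla h(x^k)\big),\qquad z^{k+1}=y^k+\alpha_{k-1}b^k.
\]
Hence $D^k=z^k-z^{k+1}+O(\delta_k)$, and \eqref{eq:scheme} follows. Moreover,
\[
x^k=y^{k-1}-\alpha_{k-1}b^k+\alpha_{k-2}b^{k-1}=y^{k-1}+O(t_k+\delta_k).
\]
Substituting this into the argument $x^k-\alpha_{k-1}b^k-\alpha_k\nabla h(x^k)$ of Step~1 gives \eqref{eq:scheme2}.
\end{proof}

\subsection{Convergence of DYS Algorithm~\ref{a:DYS}}

\begin{theorem}[Sharp stepsize condition for Algorithm~\ref{a:DYS}]\label{t:DYS}
Let $\mu,\nu\in[0,1]$, and let Assumption~\ref{as:step} hold. Consider either all runs of Algorithm~\ref{a:DYS}, with $p=p_{\rm stat}$, or only the runs with global steps, with $p=p_{\rm prox}$; see \eqref{eq:exponents}.
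\begin{enumerate}
\item[(i)] Suppose that $\sum_k\alpha_k^p<\infty$. For every problem satisfying Assumption~\ref{as:f} and every bounded run, $F(x^k)$ converges and all accumulation points of $\{x^k\}$ are stationary.
\item[(ii)] Suppose that $\sum_k\alpha_k^p=\infty$ and that the stepsizes are regularly varying. Then there is a problem in $\R^{13}$ satisfying Assumption~\ref{as:f}, with $f$ convex, $h=0$ and $F$ coercive, that has a bounded run for which $F(x^k)$ does not converge and $\{x^k\}$ has a continuum of nonstationary accumulation points.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Since $\sum_k\alpha_k=\infty$, we have $p>1$. If the steps are global and $\mu>\nu$, apply Proposition~\ref{p:DYS} and Theorem~\ref{t:glob}. In all other cases $p=p(\min\{\mu,\nu\},\nu)$, so $\nu>0$, and we apply Theorem~\ref{t:stat} with $\min\{\mu,\nu\}$ in place of $\mu$. The conclusions pass from $\{y^k\}$ to $\{x^k\}$ because $x^k-y^k\to0$.

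(ii) Suppose first that $p=p_{\rm prox}$. Then $\mu<1$. Replacing $\nu$ by $\max\{\mu,\nu\}$ only shrinks the class of problems, so we may assume that $\mu\le\nu$. Use Section~\ref{s:construction} with $\kappa=1$, and define $Y_k$ and $V_k$ through
\[
q_2^k=a_k+\alpha_kb_k-\alpha_{k-1}b_{k-1},\qquad v_2^k=\frac{a_{k-1}-a_k}{\alpha_k}-b_k,
\]
where $\alpha_0=\alpha_1$. By \eqref{eq:xi} and Lemma~\ref{l:par}(iii),
\[
Y_k=\xi_k+1-e^{-\ii\theta_k}+O(1/k),\qquad V_k=-1+\xi_k(e^{-\ii\theta_k}-1)+O(1/k).
\]
Thus \eqref{eq:YV} holds. Take $g$ from Theorem~\ref{t:real}(i), and let $f(x)=f_0(x_2)$.

For $k\ge0$, let $x^{k+1}$ be $q^k$ with its second complex coordinate replaced by $a_k$. Let $z^{k+1}$ be $q^k$ with that coordinate replaced by $a_k+\alpha_kb_k$. For $k\ge1$, let $y^k=q^k$. Since $f$ is convex and $b_k\in\partial f_0(a_k)$, Step~3 holds with $\prox$. Substitution verifies Step~2 and gives $2x^k-z^k=q^k+\alpha_kv^k$. So Step~1 holds with $\prox$ as well, and we have a bounded run with global steps.

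It remains to treat $p=p_{\rm stat}$ with $\mu>\nu$, where $p=p(\nu,\nu)$. Take $f=0$, and take $g$ from Theorem~\ref{t:real}(ii) for the pair $(\nu,\nu)$. Then $x^{k+1}=z^{k+1}=y^k=q^k$ is a bounded run.

In both constructions $x^{k+1}-q^k\to0$, and $F=g$ on the segment in Theorem~\ref{t:real}. Hence $F(x^k)$ does not converge. At each relative interior point of the segment, $F$ has a negative directional derivative. As $F$ is Clarke regular, these points are not stationary.
\end{proof}

\section{Nonconvex PDHG method without a Sard condition}\label{s:PDHG}

Algorithm~\ref{a:PDHG} is the PDHG method of \cite{AS} with unit extrapolation and dual stepsizes $\kappa/\alpha_k$. Bounded runs and global steps are defined as in Section~\ref{s:DYS}.

\begin{algorithm}[ht]
\caption{PDHG for problem \eqref{eq:P2}.\label{a:PDHG}}
\SetKwInOut{Input}{Input}
\Input{Points $x^0=x^1\in\R^d$ and $z^1\in\R^{d'}$, and $\kappa>0$ with $\kappa\|L\|^2<1$.}
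\For{$k=1,2,\dots$}{
Step 1. Set $u^k=2x^k-x^{k-1}$ and find $y^{k+1}\in\argstat_{(\alpha_k/\kappa)f}\big(Lu^k+\frac{\alpha_k}\kappa z^k\big)$.

Step 2. Set $z^{k+1}=z^k+\frac\kappa{\alpha_k}(Lu^k-y^{k+1})$.

Step 3. Find $x^{k+1}\in\argstat_{\alpha_kg}\big(x^k-\alpha_k\nabla h(x^k)-\alpha_kL^*z^{k+1}\big)$.
}
\end{algorithm}

\subsection{The PDHG abstract scheme}

\begin{proposition}\label{p:PDHG}
Let Assumptions~\ref{as:f} and~\ref{as:step} hold, and consider a bounded run of Algorithm~\ref{a:PDHG}. Set $a^k=y^{k+1}$ and $b^k=z^{k+1}$. Then \eqref{eq:scheme} holds with $q^k=x^k$, $\tilde q^k=x^{k-1}$ and
\[
Ax=(x,0),\qquad Bz=\big(-L^*z,\ (\kappa^{-1}I-LL^*)^{1/2}z\big).
\]
If $\mu>0$ and the run has global steps, then \eqref{eq:scheme2} holds with $q^k=x^{k+1}$.
\end{proposition}

\begin{proof}
Steps~1 and~2 give $b^k\in\partial f(a^k)$ and
\begin{equation}\label{eq:pd}
a^k-Lx^k=L(x^k-x^{k-1})-\frac{\alpha_k}\kappa(b^k-b^{k-1}).
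\end{equation}
Step~3 of the previous iteration gives $v^k\in\partial g(x^k)$ with
\[
x^{k-1}-x^k=\alpha_{k-1}\big(L^*b^{k-1}+v^k+\nabla h(x^{k-1})\big).
\]
Since $A^*B=-L^*$ and $B^*B=\kappa^{-1}I$, these two identities yield the first two lines of \eqref{eq:scheme}, and $\|x^k-x^{k-1}\|\lesssim\alpha_k$. The map $(x,z)\mapsto Ax+Bz$ is injective because $\kappa\|L\|^2<1$. Thus $\|x^k-x^{k-1}\|\lesssim\|D^k\|$, which completes the third line. The last assertion is Step~3 together with \eqref{eq:pd}.
\end{proof}

\subsection{Convergence of PDHG Algorithm~\ref{a:PDHG}}

\begin{theorem}[Sharp stepsize condition for Algorithm~\ref{a:PDHG}]\label{t:PDHG}
Theorem~\ref{t:DYS} holds for Algorithm~\ref{a:PDHG} and problem \eqref{eq:P2}, under the same assumptions and with the same exponents. In part (ii), one can take $\|L\|=1$ and any prescribed $\kappa\in(0,1)$.
\end{theorem}

\begin{proof}
Part (i) follows as before, now from Proposition~\ref{p:PDHG}.

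For part (ii), let $Lx=x_2$. Suppose that $p=p_{\rm prox}$, and reduce again to $\mu\le\nu$. In Section~\ref{s:construction}, define $Y_k$ and $V_k$ through
\[
2q_2^k-q_2^{k-1}=a_{k+1}+\frac{\alpha_{k+1}}\kappa(b_{k+1}-b_k),\qquad v_2^k=\frac{q_2^{k-1}-q_2^k}{\alpha_k}-b_k\qquad(k\ge1).
\]
By \eqref{eq:xi} and Lemma~\ref{l:par}(iii), the first relation reads
\[
2Y_k-\big(e^{-\ii\theta_k}+O(1/k)\big)Y_{k-1}=(1+\xi_k)e^{\ii\theta_k}-1+O(1/k).
\]
For large $k$ this recursion contracts by a factor at most $2/3$, and its coefficients change by $O(1/k)$ per step. Therefore
\[
Y_k=\frac{(1+\xi_k)e^{\ii\theta_k}-1}{2-e^{-\ii\theta_k}}+O(1/k),\qquad
V_k=-1+\frac{(e^{-\ii\theta_k}-1)Y_k}\kappa+O(1/k).
\]
Taylor expansion gives $Y_k=\ii\theta_k+\xi_k+\theta_k^2/2+O(\theta_k^3)$, and \eqref{eq:YV} follows.

Take $f=f_0$, and take $g$ from Theorem~\ref{t:real}(i). Set $x^0=q^0$ and
\[
x^{k+1}=q^k,\qquad y^{k+1}=a_k,\qquad z^{k+1}=b_k\qquad(k\ge0).
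\]
Step~2 is the recursion for $q_2^k$; at the first iteration it holds because $q_2^0=a_1=b_1=b_0=0$. Step~1 then holds with $\prox$, since $f_0$ is convex and $b_k\in\partial f_0(a_k)$. Finally, $x^k-\alpha_kL^*z^{k+1}=q^k+\alpha_kv^k$, so Step~3 holds with $\prox$.

If $p=p_{\rm stat}$ and $\mu>\nu$, take $f=0$, $z^k=0$ and $y^{k+1}=Lu^k$. Take $g$ and $x^{k+1}=q^k$ from Theorem~\ref{t:real}(ii) for the pair $(\nu,\nu)$. In both cases, the proof ends as that of Theorem~\ref{t:DYS}.
\end{proof}

\begin{remark}
We close with three comments on Theorems~\ref{t:DYS} and~\ref{t:PDHG}.
\begin{enumerate}
\item In the counterexamples with global steps, every subproblem along the run has exactly one global minimizer. The failure cannot be avoided by a better selection of proximal points.
\item Part (ii) produces one starting point, and a function $g$ that depends on the stepsizes. By the results of \cite{AS}, no such example is semialgebraic. We have not tried to minimize the dimension.
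\item Nonsmooth $h$ and momentum, both allowed in \cite{AS}, are not covered by part (i). We do not know whether regular variation can be dropped from part (ii).
\end{enumerate}
\end{remark}

\end{document}
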